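\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\var}{\operatorname{var}}
\newcommand{\opt}{{\operatorname{opt}}}
\newcommand{\av}{{\operatorname{av}}}
\newcommand{\tv}{d_{\operatorname{TV}}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\bQ}{\mathbf Q}

\title{Root-$n$ consistency and efficiency have the same smoothness threshold for first order sensitivity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many first order sensitivity indices are built on the mean of a functional of the conditional distribution of the output given the input. We show that, for every Lipschitz and continuously differentiable functional, the parametric rate implies asymptotic efficiency at an arbitrarily small cost in smoothness. Suppose that some estimator has error $O_P(n^{-1/2})$ at each distribution whose conditional law has finite $p$-variation in the input. Then an averaged rank estimator is efficient, uniformly over bounded sets in $q$-variation, for all $q<p$. Nothing is assumed on the bias, the limit distribution or the uniformity of the initial estimator. The strict inequality cannot be removed: for the Sobol index and $p=4$, the parametric rate is attainable but no estimator is efficient everywhere.
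\end{abstract}

\textbf{Keywords:} Sensitivity analysis, rank statistics, estimator averaging, asymptotic efficiency

\section{Introduction}

Global sensitivity analysis grades an input $X$ of a model by the extent to which knowing it changes the distribution of the output $Y$. Many first order indices (see \cite{BHP} for a general account) are built on a parameter of the form
$$ \eta := \E\big(\Psi(Q_X)\big), $$
where $Q_x$ is the law of $Y$ given $X=x$ and $\Psi$ is a known functional. The squared mean leads to the Sobol index $S=(\eta-\E(Y)^2)/\var(Y)$. Other choices give nested expectations and kernel-based indices.

Given an iid sample, one would like to know how smooth $x\mapsto Q_x$ must be for $\eta$ to be estimable at rate $\sqrt n$, and how much more is needed to reach the efficiency bound. The known efficient estimators come from three types of construction.
\begin{itemize}
\item First order corrections of a preliminary nonparametric fit \cite{DS,DGKLP}. The general framework of Dette and Han \cite{DH} requires, for the Sobol index, a regression estimator with error $o_P(n^{-1/4})$.
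\item Higher order expansions of smooth functionals \cite{INK,BR88,BM,Laurent}, brought to sensitivity analysis by Da Veiga and Gamboa \cite{DG}.
\item Averages of rank statistics. The estimators of \cite{Chatterjee,GGKL} compare consecutive outputs after sorting the inputs, and are not efficient. Klein and Rochet \cite{KR} showed that averaging over a growing number of lags brings the variance down to the bound for the Sobol index, under Lipschitz conditions. Ngou, Li, Lin and Cai \cite{BRACE} recently obtained an efficient block average for Chatterjee's coefficient under H\"older smoothness above $1/4$.
\end{itemize}

Each construction starts from an explicit expansion of the index and bounds its remainder. Where sharp conditions are known, as for quadratic functionals \cite{BR88}, efficiency turns out to have the same smoothness threshold as the rate $\sqrt n$. General theory does not explain this. In a regular parametric model, Le Cam's one-step method upgrades any $\sqrt n$-consistent estimator. In infinite dimension, one also needs a consistent and $\sqrt n$-unbiased estimator of the influence function \cite{Klaassen}, and the bound may be entirely out of reach \cite{RB90}.

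We prove that the two thresholds coincide for every Lipschitz and continuously differentiable $\Psi$, whether or not their value can be computed, and that averaged rank estimators are efficient all the way to the threshold. The only statistical hypothesis is that some estimator is $\sqrt n$-consistent at each fixed distribution. The idea is that a slightly rougher model contains many interleaved copies of the original problem. Variances average out over the copies while biases do not, so a rate in the rough model forces the existence of a nearly unbiased estimator in the smooth one. Averaging, as in \cite{KR}, then removes all the variance in excess of the bound. We also show that the implication fails at the threshold itself.

Section~\ref{sec:rank} defines the models and the estimators, and Section~\ref{sec:theory} leads to the main result, Theorem~\ref{th:main}. In Section~\ref{sec:ex} we locate the threshold for nested expectations and study the Sobol index at its threshold. The proofs are in the Appendix.

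\section{Rank estimators of sensitivity indices}\label{sec:rank}

The input $X$ is real-valued, with an arbitrary unknown distribution. The output $Y$ takes values in a compact metric space $\cY$, and $\cQ$ is the set of all Borel probability measures on $\cY$. We observe an iid sample $(X_i,Y_i)_{i\le n}$ with law $P$. Estimators may be randomized.

Fix an equicontinuous family $\mathcal F$ of functions from $\cY$ to $[0,1]$ and, for a finite signed measure $\mu$, let
$$ \|\mu\| := \sup_{f\in\mathcal F}\Big|\int f\,d\mu\Big| . $$
This seminorm satisfies $\|Q-Q'\|\le\tv(Q,Q')\le1$, where $\tv$ is the total variation distance. The family $\mathcal F$ selects the features of $Q_x$ on which smoothness is imposed. For instance, if $\cY=[0,1]$ and $\mathcal F$ contains only the identity, then only $\Phi(x):=\E(Y\,|\,X=x)$ is constrained.

We assume that $\Psi:\cQ\to\mathbb R$ is Lipschitz. After an affine normalization, which we leave implicit in the examples, this reads
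\begin{equation}\label{H1}\tag{H1}
0\le\Psi\le1 \quad\text{and}\quad |\Psi(Q)-\Psi(Q')|\le\|Q-Q'\| .
\end{equation}
In order to have an efficiency bound, we also assume that $\Psi$ is continuously differentiable, in the following sense. There are bounded measurable functions $\psi(Q,\cdot)$ and a non-decreasing function $\alpha$ with $\alpha(0+)=0$ such that, for all $Q,Q'\in\cQ$,
\begin{equation}\label{H2}\tag{H2}
\Big|\Psi(Q')-\Psi(Q)-\int\psi(Q,y)\,dQ'(y)\Big|\le d\,\alpha(d),\qquad d=\tv(Q,Q').
\end{equation}
In particular, $\psi(Q,\cdot)$ has mean zero under $Q$. No rate is required of $\alpha$. With a suitable $\mathcal F$, both conditions hold for every $C^1$ function of finitely many integrals $\int f\,dQ^{\otimes l}$ with continuous $f$.

Differentiating $\eta$ along $dP_t=(1+ts)\,dP$, for bounded centered $s$, shows that its efficient influence function in the nonparametric model is
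$$ \varphi_P(x,y)=\Psi(Q_x)-\eta(P)+\psi(Q_x,y). $$
The efficiency bound is $\sigma^2_\opt=\E\big(\varphi_P(X,Y)^2\big)$. An estimator $T_n$ is \emph{efficient} at $P$ if
$$ T_n=\eta(P)+\frac1n\sum_{i=1}^n\varphi_P(X_i,Y_i)+o_P(n^{-1/2}). $$
This is equivalent to being regular with limit $\mathcal N(0,\sigma^2_\opt)$ \cite[Lemma 25.23]{vdV}.

Ranks are unaffected by increasing transformations of the input, and we measure smoothness on a scale with the same invariance. For $p\ge1$, the $p$-variation of a path or finite sequence of signed measures $(\mu_x)$ is
$$ [\mu]_p:=\sup_{x_0<\dots<x_l}\Big(\sum_{i=1}^l\|\mu_{x_i}-\mu_{x_{i-1}}\|^p\Big)^{1/p}. $$
Let $\cM_p(L)$ be the set of laws $P$ for which a version of $x\mapsto Q_x$ satisfies $[Q]_p\le L$, and let $\cM_p=\bigcup_L\cM_p(L)$. These models increase with $p$. Finite $p$-variation amounts to H\"older smoothness $1/p$ after a bounded monotone change of variable. Jumps, atoms and heavy tailed inputs are all allowed. For $p>1$, our hypothesis is the following:
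\begin{equation}\label{R}\tag{R$_p$}
\text{some estimator satisfies } T_n-\eta(P)=O_P(n^{-1/2}) \text{ for each } P\in\cM_p .
\end{equation}
The estimator $T_n$ is arbitrary, and the implied constants may depend on $P$ in any way.

An \emph{averaged rank estimator} depends on three integers $N,b,m$ and is built as follows, with ties between inputs broken at random.
\begin{enumerate}
\item Set aside the first $Nb-1$ observations. Their inputs of ranks $b,2b,\dots,(N-1)b$ cut the line into $N$ cells. Let $w_j$ be the proportion of the remaining observations that fall in cell $j$. The weights are called \emph{balanced} if $1/(2N)\le w_j\le2/N$ for all $j$.
\item If the weights are balanced, return the average of a kernel $h=h_w:(\cY^m)^N\to\mathbb R$ over all ways of picking $m$ distinct remaining observations in each cell and passing their outputs to $h$. Otherwise return $0$.
\end{enumerate}
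The inputs enter only through their ranks. The choice $m=2$ and $h=\sum_jw_j\,y_{j1}y_{j2}$ averages the products of outputs at all lags within each cell, and is a block version of the estimator of \cite{KR}. In general, the ratio $n/(Nm)$ plays the role of the number of lags.

\section{Theoretical results}\label{sec:theory}

Pooling the observations of a cell replaces their conditional laws by a mixture. Our first result says that \eqref{R} alone controls the resulting error.

\begin{prop}\label{prop:pool}
Assume \eqref{H1} and \eqref{R}, and let $\gamma=1$ or $0<\gamma<p/2$. There is a constant $C$ such that every random element $Q$ of $\cQ$ with values in a set of $\|\cdot\|$-diameter at most $r$ satisfies
$$ \big|\E\,\Psi(Q)-\Psi(\E\,Q)\big|\le Cr^\gamma . $$
\end{prop}

We may therefore work in the \emph{grouped experiment}. Its parameter is a sequence $\bQ=(Q_1,\dots,Q_N)\in\cQ^N$, group $j$ consists of iid outputs $Y_{j1},Y_{j2},\dots$ with law $Q_j$, and the groups are independent. The target is
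$$ \theta(\bQ):=\sum_{j=1}^Nw_j\Psi(Q_j), $$
for known balanced weights summing to one. The next proposition is the central step. It shows that the bias can be made negligible at no cost in the order of the variance.

\begin{prop}\label{prop:bias}
Assume \eqref{H1} and \eqref{R}, and let $1\le q<p$ and $L,D>0$. There is a constant $C_0$ with the following property. For every $\varepsilon>0$, all sufficiently large $m$, all $N\le m^D$ and all balanced weights, there is a bounded kernel $h:(\cY^m)^N\to\mathbb R$, symmetric within each group, such that
\begin{equation}\label{eq:kernel}
\big|\E_{\bQ}(h)-\theta(\bQ)\big|\le\frac{\varepsilon}{\sqrt{Nm}}
\quad\text{and}\quad
\E_{\bQ}\big(h-\theta(\bQ)\big)^2\le\frac{C_0}{Nm}
\end{equation}
whenever $[\bQ]_q\le L$.
\end{prop}

It matters that $C_0$ does not depend on $\varepsilon$. Averaging over subsamples is known to damp the non-linear part of a statistic and to leave its linear part unchanged \cite{Hoeffding,FH}. Under \eqref{eq:kernel}, that linear part has to be close to the efficient one.

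\begin{prop}\label{prop:av}
Assume \eqref{H1} and \eqref{H2}. Consider groups of sizes $n_1,\dots,n_N$ with total $n$ and balanced weights $w_j=n_j/n$, and suppose that $k:=n/(Nm)\ge2$. Fix $\bQ$. Let $h$ be a bounded kernel, symmetric within each group, which satisfies \eqref{eq:kernel} with $\varepsilon\le1$ at every $\bQ'$ such that
\begin{equation}\label{eq:near}
\sum_{j=1}^N\tv(Q_j,Q_j')^2\le\frac1m .
\end{equation}
Then the average $U$ of $h$ over all choices of $m$ observations in each group satisfies
$$ n\,\E_{\bQ}\Big(U-\theta(\bQ)-\frac1n\sum_{j=1}^N\sum_{i=1}^{n_j}\psi(Q_j,Y_{ji})\Big)^2
\le C\Big(\frac1k+k\varepsilon^2+\varepsilon+\alpha(m^{-1/2})\Big), $$
where $C$ depends only on $C_0$.
\end{prop}

The term $1/k$ is the counterpart of the excess variance $\E(\var^2(Y|X))/k$ found in \cite{KR}. Taking $\varepsilon=1/k$ and letting $k$ grow slowly gives the main result.

\begin{theorem}\label{th:main}
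Assume \eqref{H1}, \eqref{H2} and \eqref{R} for some $p>1$. There is a sequence of averaged rank estimators $\widehat\eta_n$ such that, for all $1\le q<p$ and $L>0$,
$$ \lim_{n\to\infty}\ \sup_{P\in\cM_q(L)}\ n\,\E\Big(\widehat\eta_n-\eta(P)-\frac1n\sum_{i=1}^n\varphi_P(X_i,Y_i)\Big)^2=0 . $$
In particular, at every $P\in\bigcup_{q<p}\cM_q$, the estimator $\widehat\eta_n$ is efficient and $n\,\E(\widehat\eta_n-\eta)^2\to\sigma^2_\opt$.
\end{theorem}

Let $p^*(\Psi)$ be the supremum of the $p>1$ for which \eqref{R} holds, with $\sup\emptyset=1$.

\begin{coro}\label{cor}
Under \eqref{H1} and \eqref{H2}, $p^*(\Psi)$ is also the supremum of the $p>1$ for which some estimator is efficient at every point of $\cM_p$. This remains true if only averaged rank estimators are allowed. Moreover, $p^*(\Psi)\le4$ unless $\Psi$ is affine.
\end{coro}

Since the conclusion is a linear expansion, it holds jointly for finitely many inputs and functionals, and passes to normalized indices such as $S$ by the delta method. It also applies to a group of inputs $X\in[0,1]^d$ with any distribution, if $x\mapsto Q_x$ is H\"older of order $s\le1$ and $d/s<p^*(\Psi)$. Indeed, Hilbert's space-filling curve is H\"older of order $1/d$, so ranking the inputs along it gives a path of finite $(d/s)$-variation.

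The kernel can be defined without reference to $T_n$. The proofs show that, among functions of finitely discretized outputs, it suffices to minimize the maximum of the mean square error plus $k^2$ times the squared bias. This is a finite-dimensional convex problem, but a very large one, and we make no claim about computation.

\section{Analysis of two examples}\label{sec:ex}

In this section $\cY=[0,1]$ and $\mathcal F$ contains only the identity. Thus $P\in\cM_p$ means that the regression function $\Phi$ has finite $p$-variation.

We first consider the nested expectation $\eta=\E\,g(\Phi(X))$, studied in \cite{DG} for $g$ of class $C^3$ and a smooth joint density. Conditions \eqref{H1} and \eqref{H2} hold as soon as $g$ is $C^1$. By Theorem~\ref{th:main}, a crude rate computation is enough to settle efficiency.

\begin{prop}\label{prop:nested}
Let $g$ be Lipschitz on $[0,1]$ and not affine, and let $p>1$.
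\begin{enumerate}
\item[(i)] If $p<4$ and $g\in C^\beta([0,1])$ for some $\beta>1+p/2$, then \eqref{R} holds.
\item[(ii)] If \eqref{R} holds, then $p\le4$ and $g$ is locally $C^\beta$ on $(0,1)$ for every $\beta<1+p/2$.
\end{enumerate}
\end{prop}

For example, if $g(t)=|t-1/2|^\beta$ with $\beta>3/2$ and $\beta\ne2$, the threshold for efficient estimation is exactly
$$ p^*=\min(4,\,2\beta-2). $$
For the value of information, with $g(t)=\max(t,1/2)$, condition \eqref{R} fails for every $p>1$. In terms of $s=1/p$, the conditions $s>1/4$ and $\beta>1+1/(2s)$ are those familiar from density estimation and Gaussian white noise \cite{BR88,BM,INK}.

For the Sobol index, $g(t)=t^2$ and $p^*=4$. We now examine the threshold itself. Let $Y_{(1)},\dots,Y_{(n)}$ be the outputs sorted by increasing input, let $V(X)=\var(Y|X)$, and recall the estimator of \cite{KR},
$$ \widehat\eta^{(k)}_\av=\frac1k\sum_{\ell=1}^k\frac1{n-\ell}\sum_{i=1}^{n-\ell}Y_{(i)}Y_{(i+\ell)} . $$
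Let $\cB$ be the set of functions $\Phi:[0,1]\to(1/4,3/4)$ whose modulus of continuity is $o(\delta^{1/4})$ as $\delta\to0$. With the H\"older norm of order $1/4$, it is an open subset of a Banach space, in which the Lipschitz functions are dense. We identify $\Phi\in\cB$ with the law under which $X$ is uniform on $[0,1]$ and $Y$ is Bernoulli with mean $\Phi(X)$. Then $\cB\subset\cM_4$.

\begin{theorem}\label{th:sharp}
Let $\eta=\E(\Phi^2(X))$.
\begin{enumerate}
\item[(i)] For each fixed $k$, the estimator $\widehat\eta^{(k)}_\av$ is $\sqrt n$-consistent at every point of $\cM_4$. At every point of $\cB$,
$$ n\,\E\big(\widehat\eta^{(k)}_\av-\eta\big)^2\longrightarrow\sigma^2_\opt+\frac1k\,\E\big(V^2(X)\big). $$
\item[(ii)] If an estimator is efficient at every Lipschitz $\Phi\in\cB$, then the set of $\Phi\in\cB$ at which it is $\sqrt n$-consistent is meagre. Consequently, no estimator is efficient at every point of $\cB$, or of $\cM_4$.
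\end{enumerate}
\end{theorem}

Hence Theorem~\ref{th:main} is false for $q=p$. On $\cB$, the efficiency bound is approached arbitrarily closely but is not attained, and no data-driven choice of $k$ can change this. A related conflict, between the maximal risks of estimators of a quadratic functional over different smoothness classes, goes back to Efromovich and Low \cite{EL}. Here the failure occurs at fixed distributions, and at a generic one.

\section{Conclusion}

The gain from averaging observed in \cite{KR} is not specific to the quadratic form of the Sobol index. For every Lipschitz and continuously differentiable $\Psi$, a single exponent $p^*(\Psi)$ governs the estimation of $\E\,\Psi(Q_X)$. Below it, an averaged rank estimator is efficient. Above it, no estimator is $\sqrt n$-consistent at every distribution. An intermediate behaviour is possible only at the exponent itself, and it does occur for the Sobol index.

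The theorem is an existence result, for a compact output space. It does not cover indices in which $\Psi$ itself depends on the unknown law of $Y$, such as Chatterjee's coefficient. We also do not know whether the same principle holds for H\"older smoothness above one in several dimensions, where interleaving copies of a model destroys its smoothness.

\section{Appendix}

The letter $C$ denotes a constant that may change from line to line. By the Arzel\`a--Ascoli theorem, $\mathcal F$ is totally bounded in the uniform norm. We use the following three standard facts.
\begin{itemize}
\item The set $\cQ$ is compact for $\|\cdot\|$.
\item For each $\delta>0$, there is a measurable map $\kappa:\cY\to\cY$ with finite range such that every $Q$ is within $\delta$ of its image by $\kappa$.
\item By Hoeffding's inequality on a finite net of $\mathcal F$, the empirical measure $\widehat Q$ of $m$ draws from any $Q$ satisfies
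\begin{equation}\label{eq:emp}
\mathbb P\big(\|\widehat Q-Q\|>r\big)\le C_r\,e^{-mr^2/2}.
\end{equation}
\end{itemize}
Applying \eqref{H2} to $(1-t)Q+t\delta_y$ shows that $\psi(Q,y)$ is within $\alpha(t)$ of $\big(\Psi((1-t)Q+t\delta_y)-\Psi(Q)\big)/t$. Together with \eqref{H1}, this implies that $\psi$ is continuous, that $|\psi|\le1$, and that
\begin{equation}\label{eq:psi}
|\psi(Q,y)-\psi(Q',y)|\le2\alpha(t)+2\|Q-Q'\|/t,\qquad 0<t\le1 .
\end{equation}
Finally, $[\cdot]_p$ is a seminorm, and $[\cdot]_p^p$ is superadditive over intervals that overlap at most at their endpoints.

\subsection*{Technical lemmas}

For $c\in\cQ$ and $r>0$, let $\cD(c,r)$ be the set of laws under which $X$ has support $\{1,\dots,M\}$ for some $M$, with $[(Q_x)_{x\le M}]_p\le r$ and $\max_{x\le M}\|Q_x-c\|\le r$. The first lemma is a uniform boundedness principle. Its last step borrows the combination of confidence intervals used in \cite{DLLO}.

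\begin{lemma}\label{lem:unif}
Under \eqref{H1} and \eqref{R}, there are $r_0\in(0,1)$ and $A\ge1$ with the following property. For every $c\in\cQ$, every finite subset of $\cD(c,r_0)$ and every $n\ge1$, some $[0,1]$-valued estimator of $\eta$ based on $n$ observations has mean square error at most $A/n$ on this subset.
\end{lemma}

\begin{proof}
Fix $c$. We claim that there is an integer $l=l(c)$ such that, for all $n\ge l$ and every finitely supported prior on $\cD(c,2^{-l})$, some estimator errs by more than $l2^l/\sqrt n$ with Bayes probability at most $1/10$.

Suppose not. For each $l\ge1$, there are then $n_l\ge l$ and a prior $\pi_l$ for which this probability exceeds $1/10$ for every estimator. Draw $P_l\sim\pi_l$ independently. Let $P$ be the law of $(l+1-1/X,\,Y)$, where $l$ is chosen with probability $2^{-l}$ and $(X,Y)\sim P_l$. On the support of the input, the path $Q_x-c$ is a sum over $l$ of paths that vanish outside $[l,l+1)$ and have $p$-variation at most $3\cdot2^{-l}$. Extending it as a step function shows that $P\in\cM_p(3)$. Moreover $\eta(P)=\sum_l2^{-l}\eta(P_l)$.

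Given $(P_i)_{i\ne l}$, a sample of size $n_l$ from $P$ can be simulated from a sample of size $n_l$ from $P_l$. Hence $2^l\big(T_{n_l}-\sum_{i\ne l}2^{-i}\eta(P_i)\big)$ is a randomized estimator of $\eta(P_l)$, and
$$ \E\Big[P^{\otimes n_l}\big(\sqrt{n_l}\,|T_{n_l}-\eta(P)|>l\big)\Big]>\frac1{10}\qquad\text{for all } l, $$
where the expectation is over the random law $P$. By \eqref{R}, the inner probability tends to zero for each $P$. This contradicts dominated convergence and proves the claim.

Finitely many of the open balls with center $c$ and radius $2^{-l(c)-1}$ cover $\cQ$. Let $c_i$ be their centers and $r_0$ their smallest radius. Every $\cD(c,r_0)$ is contained in some $\cD(c_i,2^{-l(c_i)})$. We now apply the minimax theorem for finite parameter sets, and use $\eta\in[0,1]$ for small $n$. This gives a constant $B\ge1$ such that, for every $c$, $n$ and finite subset of $\cD(c,r_0)$, some estimator errs by more than $B/\sqrt n$ with probability at most $1/8$ at each point of the subset.

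For $j\le n$, take the median of $j$ such estimators, computed on disjoint subsamples of size $\lfloor n/j\rfloor$. Let $I_j$ be the closed interval of radius $B\sqrt{2j/n}$ around it. By Hoeffding's inequality, $I_j$ misses $\eta$ with probability at most $e^{-j/4}$. Return the midpoint of $[0,1]\cap\bigcap_{j\le i\le n}I_i$, for the smallest $j\le n+1$ for which this set is not empty. If $\eta\in I_i$ for all $i\ge j$, the result lies in $I_j$. Thus the error exceeds $2B\sqrt{2j/n}$ with probability at most $5e^{-j/4}$. This bound is trivially true for $j>n$, and integrating it gives the lemma.
\end{proof}

\begin{lemma}\label{lem:group}
Assume \eqref{H1} and \eqref{R}. Fix $c\in\cQ$, a finite subset $\cY_0$ of $\cY$, and weights $v_1,\dots,v_M\in(0,v]$ with sum $W$. Given $m$ draws from each of $Q_1,\dots,Q_M$, there is a non-randomized $[0,W]$-valued estimator of $\sum_jv_j\Psi(Q_j)$ with mean square error at most
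$$ 5AWv/m+W^2Me^{-m/6} $$
for all sequences of laws on $\cY_0$ such that $[\bQ]_p\le r_0$ and $\max_j\|Q_j-c\|\le r_0$.
\end{lemma}

\begin{proof}
Let $\nu=\lfloor Wm/(2v)\rfloor$. If $\nu=0$, then $W^2\le2Wv/m$ and we return $0$. Otherwise, draw $\nu$ independent labels with probabilities $v_j/W$, and attach to each the next unused output of its group. Each label appears at most $m/2$ times on average. By Chernoff's bound, the result coincides with an iid sample from a law in $\cD(c,r_0)$, except with probability at most $Me^{-m/6}$.

On any given finite set of sequences, Lemma~\ref{lem:unif} now yields the bound $W^2A/\nu+W^2Me^{-m/6}$, and $W^2A/\nu\le4AWv/m$. The risk functions of all $[0,W]$-valued estimators are equicontinuous on a product of finite-dimensional simplices. A fine enough finite net therefore gives the stated bound for all admissible sequences. Averaging out the randomization does not increase the risk.
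\end{proof}

The next lemma turns a risk bound for $K$ copies of a problem into a bias bound for one copy. It is closely related to the duality theory of Polyanskiy and Wu \cite{PW} for separable functionals, from which we take the minimax step. We give a direct proof by interpolation.

\begin{lemma}\label{lem:debias}
Let $(P_\vartheta)_{\vartheta\in\Theta}$ be laws on a finite set $\mathcal Z$, let $\theta:\Theta\to[0,1]$ and $\sigma>0$. Suppose that $T:\mathcal Z^K\to[0,1]$ satisfies
$$ \E\Big(T(Z_1,\dots,Z_K)-\frac1K\sum_{l=1}^K\theta(\vartheta_l)\Big)^2\le\frac{\sigma^2}K $$
for all $\vartheta_1,\dots,\vartheta_K$ and independent $Z_l\sim P_{\vartheta_l}$. Then there is $h:\mathcal Z\to[-K,K+1]$ such that, for all $\vartheta$,
$$ |\E_\vartheta(h)-\theta(\vartheta)|\le3\sigma/\sqrt K\quad\text{and}\quad\var_\vartheta(h)\le6\sigma^2 . $$
\end{lemma}

\begin{proof}
Write $b_h(\vartheta)=\E_\vartheta(h)-\theta(\vartheta)$. For $h\in[0,K]^{\mathcal Z}$ and a triple $\pi=(\pi_0,\pi_1,\pi_2)$ of finitely supported priors, let
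$$ G(h,\pi)=\frac{\sqrt K}\sigma\int b_h\,d(\pi_1-\pi_0)+\frac1{\sigma^2}\int\var_\vartheta(h)\,d\pi_2(\vartheta). $$
This function is convex and continuous in $h$ on a compact convex set, and affine in $\pi$ on a convex set. By Fan's theorem \cite{Fan}, $\min_h\sup_\pi G=\sup_\pi\min_hG$. Suppose that this value is at most $6$. Then some $h$ satisfies $\sup b_h-\inf b_h\le6\sigma/\sqrt K$ and $\sup_\vartheta\var_\vartheta(h)\le6\sigma^2$, and we conclude by subtracting the midrange of $b_h$.

It remains to find, for a given $\pi$, some $h$ with $G(h,\pi)\le6$. By convexity we may assume that $T$ is symmetric. For $t\in[0,1]$, let $\E_t$ denote expectation when the $\vartheta_l$ are iid with law $\rho_t=\frac12\big((1-t)\pi_0+t\pi_1+\pi_2\big)$. Set
$$ h_t(z)=K\,\E_t\,T(z,Z_2,\dots,Z_K),\qquad h=\int_0^1h_t\,dt . $$
The polynomial $B(t)=\E_t(T)-\int\theta\,d\rho_t$ satisfies $|B(t)|\le\sigma/\sqrt K$ and $B'(t)=\frac12\int b_{h_t}\,d(\pi_1-\pi_0)$. Hence
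$$ \int b_h\,d(\pi_1-\pi_0)=2\big(B(1)-B(0)\big)\le4\sigma/\sqrt K . $$
For fixed $\vartheta_1,\dots,\vartheta_K$, independence gives $\sum_l\var\big(\E(T|Z_l)\big)\le\var(T)\le\sigma^2/K$. By symmetry, the term $l=1$ has mean at most $\sigma^2/K^2$ under $\rho_t^{\otimes K}$. The function $h_t/K$ is the average of $z\mapsto\E\,T(z,Z_2,\dots,Z_K)$ over $\vartheta_2,\dots,\vartheta_K$, and the variance is convex. Therefore $\int\var_\vartheta(h_t)\,d\rho_t\le\sigma^2$. Since $\pi_2\le2\rho_t$, convexity again gives $\int\var_\vartheta(h)\,d\pi_2\le2\sigma^2$. Thus $G(h,\pi)\le4+2$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:pool}}

The case $\gamma=1$ follows from \eqref{H1}. For $\gamma<p/2$ we use moment matching, in the tradition of \cite{LNS,WY}; see \cite{ZBHK} for its use with covariates having many atoms. We may assume that $r$ is positive and small. We may also assume that $Q$ takes finitely many values, by conditioning on a fine finite partition of $\cQ$. Let $\bar Q=\E\,Q$ and $\Delta=\E\,\Psi(Q)-\Psi(\bar Q)$.

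Fix an integer $D\ge2$ with $p(1-1/D)/2\ge\gamma$. Since Vandermonde matrices are invertible, there are finitely supported laws $\nu_0,\nu_1$ on $[1,2]$ with equal moments of orders $2,\dots,D$ and different means $a_0\ne a_1$. Let $M=\lfloor(r_0/r)^p\rfloor$. Under hypothesis $s\in\{0,1\}$, draw iid pairs $(W_x,Q_x)_{x\le M}$ as follows:
\begin{itemize}
\item with probability $1/2$, $W_x\sim\nu_s$ and $Q_x$ is an independent copy of $Q$;
\item with probability $1/2$, $W_x\sim\nu_{1-s}$ and $Q_x=\bar Q$.
\end{itemize}
Let $P$ give mass $W_x/\sum_{x'}W_{x'}$ to the input $x$, with conditional law $Q_x$. Then $P$ ranges over a finite subset of $\cD(\bar Q,r_0)$. Put $t_s=\Psi(\bar Q)+a_s\Delta/(a_0+a_1)$. The variables $W_x(\Psi(Q_x)-t_s)$ are bounded and centered, so $\E(\eta(P)-t_s)^2\le C/M$.

Let $\lambda=M^{-1/D}$, and observe at each $x$ a Poisson number of outputs, with mean $\lambda W_x$. The event that there are exactly $i$ outputs at $x$ contributes to their law the measure
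$$ \tfrac12\,u_{s,i}\,\E(Q^{\otimes i})+\tfrac12\,u_{1-s,i}\,\bar Q^{\otimes i},\qquad u_{s,i}=\int e^{-\lambda w}\frac{(\lambda w)^i}{i!}\,d\nu_s(w). $$
For $i\le1$, this does not depend on $s$. Expanding the exponential and using the matching moments gives
$$ \sum_{i\ge2}|u_{0,i}-u_{1,i}|\le\sum_{l>D}\frac{(4\lambda)^l}{l!}\le C\lambda^{D+1}. $$
The total variation distance between the two laws of the data is thus at most $CM\lambda^{D+1}=CM^{-1/D}$, which is below $1/2$ for small $r$.

Given the pairs $(W_x,Q_x)$ and the total count, the observations taken in random order form an iid sample from $P$. The count is at least $\lambda M/2$, except with probability at most $e^{-\lambda M/8}$. Lemma~\ref{lem:unif} therefore provides a statistic $T$ with $\E(T-t_s)^2\le C/(\lambda M)$ under both hypotheses. Under one of them, $|T-t_s|\ge|t_0-t_1|/2$ with probability at least $1/4$. Hence
$$ |\Delta|\le C(\lambda M)^{-1/2}\le Cr^{p(1-1/D)/2}. \eqno\square $$

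\subsection*{Proof of Proposition \ref{prop:bias}}

Replace each output $Y$ by $\kappa(Y)$, where $\kappa$ has finite range $\cY_0$ and precision $1/(Nm)$. This changes $\theta(\bQ)$ by at most $1/(Nm)$ and $[\bQ]_q$ by at most $2/m$. Up to increasing $L$ by one, we may thus assume that all laws are carried by $\cY_0$. Let $m'=\lfloor m/2\rfloor\ge m/3$. Fix an integer $K$, and a number $r\le r_0/4$ to be chosen as a function of $K$.

\medskip\noindent\emph{Step 1: interleaving.} Let $\Theta$ be a non-empty set of sequences with $[\bQ]_q\le L$, such that $\max_j\|Q_j-Q_j'\|\le r$ for all $\bQ,\bQ'\in\Theta$. Fix $\mathbf R\in\Theta$. Cut $\{1,\dots,N\}$ into segments, starting a new one as soon as $R_j$ is at distance more than $r$ from the value of $\mathbf R$ at the start of the current one. The number $J$ of segments satisfies $(J-1)r^q\le L^q$.

Given $\bQ^1,\dots,\bQ^K\in\Theta$, form a sequence $\widetilde\bQ$ of length $KN$ by listing the first segments of $\bQ^1,\dots,\bQ^K$, then their second segments, and so on. It consists of $KJ$ runs. Give the weight $w_j/K\le2/(KN)$ to each entry $Q^l_j$. The weighted sum of $\Psi$ along $\widetilde\bQ$ is then $K^{-1}\sum_l\theta(\bQ^l)$.

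Write $\widetilde\bQ=\mathbf S+\boldsymbol\mu$, where $S_i$ is the value of $\mathbf R$ at the start of the segment from which entry $i$ comes. The sequence $\mathbf S$ is known, $[\mathbf S]_p\le L$, and $\|\mu_i\|\le2r$ for all $i$. In any sum defining $[\boldsymbol\mu]_q^q$, the increments inside the runs of $\bQ^l$ contribute at most $L^q$ for each $l$, and fewer than $KJ$ increments straddle different runs. Therefore
$$ [\boldsymbol\mu]_p^p\le(4r)^{p-q}[\boldsymbol\mu]_q^q\le(4r)^{p-q}K\big(L^q+J(4r)^q\big)\le(4r)^{p-q}K\big(L^q+4^q(L^q+1)\big). $$
Since $q<p$, we can choose $r$, independently of $N$ and $m$, so that $[\boldsymbol\mu]_p\le r_0/2$.

Now cut $\{1,\dots,KN\}$, from left to right, into maximal intervals on which $[\mathbf S]_p\le r_0/2$. By superadditivity there are at most $J_0=1+(2L/r_0)^p$ of them, a number \emph{that does not depend on $K$}. On each interval, $\widetilde\bQ$ has $p$-variation at most $r_0$ and stays within $r_0$ of the first value of $\mathbf S$. Apply Lemma~\ref{lem:group} on each interval, with $m'$ outputs per group, and add the results. By the Cauchy--Schwarz inequality, we obtain a $[0,1]$-valued estimator of $K^{-1}\sum_l\theta(\bQ^l)$ with mean square error at most
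$$ J_0\Big(\frac{30A}{KNm}+KNe^{-m'/6}\Big)\le\frac{\sigma^2}K,\qquad\sigma^2:=\frac{31AJ_0}{Nm}. $$
The last inequality holds for large $m$, because $N\le m^D$. Lemma~\ref{lem:debias} then gives a statistic $h_\Theta$, based on $m'$ outputs from each of $N$ groups and bounded by $K+1$. On $\Theta$, its bias is at most $3\sigma/\sqrt K$ and its variance at most $6\sigma^2$.

\medskip\noindent\emph{Step 2: localization.} Let $\widehat Q_j$ be the empirical measure of the first $m'$ outputs of group $j$, and set
$$ \Theta=\Big\{\bQ':\ [\bQ']_q\le L,\ \max_j\|Q_j'-\widehat Q_j\|\le r/2\Big\}. $$
Let $h$ be the value of $h_\Theta$ on the next $m'$ outputs of each group, or $0$ if $\Theta$ is empty. By \eqref{eq:emp}, the true sequence lies in $\Theta$ except with probability $\delta\le NC_{r/2}\,e^{-m'r^2/8}$. Conditioning on the $\widehat Q_j$ gives
$$ |\E(h)-\theta|\le\frac{3\sigma}{\sqrt K}+(K+1)\delta,\qquad\E(h-\theta)^2\le15\sigma^2+(K+1)^2\delta . $$
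Choose $K$ so that $3\sqrt{31AJ_0/K}\le\varepsilon/2$, and then take $m$ large. This yields \eqref{eq:kernel} with $C_0$ a numerical multiple of $AJ_0$. Symmetrizing $h$ within groups preserves both bounds. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:av}}

Unless indicated otherwise, expectations are under $\bQ$. Let $h_j(y)$ be the mean of $h-\E(h)$ when one argument of group $j$ is fixed at $y$. Set
$$ u_j=mh_j-w_j\psi(Q_j,\cdot),\qquad\tau^2=N\sum_{j=1}^N\|u_j\|_2^2, $$
where norms and inner products are those of $L^2(Q_j)$. The Hoeffding decomposition of $U$ gives the orthogonal sum
$$ U-\theta(\bQ)-\frac1n\sum_{j,i}\psi(Q_j,Y_{ji})=\big(\E(h)-\theta(\bQ)\big)+\sum_j\frac1{n_j}\sum_{i=1}^{n_j}u_j(Y_{ji})+U_2, $$
where $U_2$ collects the components of order at least two. Passing from $h$ to $U$ multiplies the variance of the component involving $s_j$ outputs of each group $j$ by
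$$ \prod_j\binom m{s_j}\Big/\binom{n_j}{s_j}\le(2/k)^{\sum_js_j}, $$
because $m/n_j\le2/k\le1$. After multiplication by $n$, the three terms thus have second moments at most $k\varepsilon^2$, $2\tau^2$ and $4C_0/k$. It remains to show that $\tau^2\le C\big(\varepsilon+\alpha(m^{-1/2})\big)$.

We begin with crude bounds. Let $\bQ'$ be obtained by replacing one $Q_j$ by $(1-1/m)Q_j+\delta_y/m$. It satisfies \eqref{eq:near}, and $|\theta(\bQ')-\theta(\bQ)|\le2/(Nm)$. With probability at least $1/e$, exactly one of the $m$ draws of group $j$ comes from $\delta_y$. By symmetry and \eqref{eq:kernel},
$$ \big(\E(h)+h_j(y)-\theta(\bQ')\big)^2\le eC_0/(Nm), $$
so that $|h_j(y)|\le C/\sqrt{Nm}$ for all $y$. Moreover $m\sum_j\|h_j\|_2^2\le\var(h)\le C_0/(Nm)$ and $\sum_jw_j^2\le2/N$. Hence there is a constant $C_1\ge\sqrt{C_0}$, depending only on $C_0$, such that
$$ \sup_y|u_j(y)|\le C_1\sqrt{m/N}\quad\text{and}\quad\tau\le C_1 . $$

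We now perturb $\bQ$ in the direction of the discrepancy. Let $t=1/(2C_1)$, $\lambda=t\sqrt{N/m}$ and $dQ_j'=(1+\lambda u_j)\,dQ_j$. These are probability measures. The distances $d_j=\tv(Q_j,Q_j')\le\lambda\|u_j\|_2$ satisfy $\sum_jd_j^2\le t^2\tau^2/m\le1/m$, so \eqref{eq:near} holds. For $m$ outputs per group, the likelihood ratio is $1+\lambda\sum_{j,i}u_j(Y_{ji})+\Lambda_2$, where
$$ \E(\Lambda_2^2)=\prod_j\big(1+\lambda^2\|u_j\|_2^2\big)^m-1-t^2\tau^2\le e^{t^2\tau^2}-1-t^2\tau^2\le t^4\tau^4 . $$
Integrating $h-\E(h)$ against it yields
$$ \Big|\E_{\bQ'}(h)-\E_{\bQ}(h)-\lambda\sum_j\langle mh_j,u_j\rangle\Big|\le\frac{\sqrt{C_0}\,t^2\tau^2}{\sqrt{Nm}} . $$
On the other hand, \eqref{H2} and the Cauchy--Schwarz inequality give
$$ \Big|\theta(\bQ')-\theta(\bQ)-\lambda\sum_j\langle w_j\psi(Q_j,\cdot),u_j\rangle\Big|\le\sum_jw_jd_j\,\alpha(d_j)\le\frac{\sqrt2\,t\tau\,\alpha(m^{-1/2})}{\sqrt{Nm}} . $$
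The two linear terms differ by $\lambda\sum_j\|u_j\|_2^2=t\tau^2/\sqrt{Nm}$. Using the bias bound at $\bQ$ and at $\bQ'$, we obtain
$$ t\tau^2\le2\varepsilon+\sqrt{C_0}\,t^2\tau^2+\sqrt2\,t\tau\,\alpha(m^{-1/2}). $$
Since $\sqrt{C_0}\,t\le1/2$ and $\tau\le C_1$, it follows that $\tau^2\le8C_1\big(\varepsilon+\alpha(m^{-1/2})\big)$. \hfill$\square$

\subsection*{Proof of Theorem \ref{th:main} and Corollary \ref{cor}}

Breaking ties at random amounts to replacing $X$ by its randomized probability transform, of which $X$ is a non-decreasing function. This leaves $\eta$ and $\varphi_P(X,Y)$ unchanged and does not increase $[Q]_q$. We may therefore assume that $X$ is uniform on $(0,1)$.

\medskip\noindent\emph{Choice of parameters.} Fix $L$ and $q<q'<p$. If $p\le2$, let $\gamma=1$. If $p>2$, we may assume that $q\ge2$, and we pick $\gamma\in(q/2,p/2)$ with $\gamma\le q$. In both cases there is a number $a$ such that
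$$ \frac q{2\gamma}<a<\min\Big(1,\frac{q'}2\Big). $$
Fix an integer $k\ge2$ and set
$$ N=\lfloor n^a\rfloor,\qquad b=\big\lceil\sqrt{n/N}\,\big\rceil,\qquad n'=n-Nb+1,\qquad m=\lfloor n'/(kN)\rfloor . $$
Then $n'/n\to1$, and $N\le m^D$ for large $n$ with $D=1/(1-a)$. For balanced weights, use the kernel of Proposition~\ref{prop:bias} with exponent $q'$, radius $L+1$ and $\varepsilon=1/k$.

The probability of a cell is distributed as the $b$-th smallest of $Nb-1$ uniform variables. Two applications of the binomial Chernoff bound show that the weights are balanced except with probability at most $CNe^{-b/C}=o(1/n)$. On the exceptional event, the quantity to be bounded is at most $2$ in absolute value, so this event is negligible.

Condition on the observations set aside and on the cells of the others, and suppose that the weights are balanced. The remaining observations are then independent, and those in cell $j$ have law $P$ conditioned on that cell. Their outputs have law $\bar Q_j=\E(Q_X\,|\,X\in\text{cell }j)$. Let $r_j\le1$ be the diameter of $\{Q_x:x\in\text{cell }j\}$. By convexity and superadditivity,
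$$ [\bar\bQ]_q\le L\quad\text{and}\quad\sum_jr_j^q\le L^q . $$
By H\"older's inequality, $\sum_jw_jr_j^s\le2L^sN^{-s/q}$ for $0<s\le q$.

\medskip\noindent\emph{Averaging.} If $\bQ'$ satisfies \eqref{eq:near} relative to $\bar\bQ$, then
$$ [\bQ'-\bar\bQ]_{q'}\le2\Big(\sum_j\|Q_j'-\bar Q_j\|^{q'}\Big)^{1/q'}\le2\max\Big(\frac1{\sqrt m},\frac{N^{1/q'}}{\sqrt{Nm}}\Big). $$
This tends to zero because $a<\min(1,q'/2)$. For large $n$ we thus have $[\bQ']_{q'}\le L+1$, and Proposition~\ref{prop:av} applies with total size $n'$. It shows that the conditional mean square distance between the estimator and
\begin{equation}\label{eq:lin}
\frac1{n'}\sum_j\ \sum_{i\in\text{cell }j}\big(\Psi(\bar Q_j)+\psi(\bar Q_j,Y_i)\big)
\end{equation}
is at most $(C/k+o(1))/n$. Here $C$ does not depend on $k$, and $o(1)$ is uniform in $P\in\cM_q(L)$ and in the conditioning.

\medskip\noindent\emph{Removing the cells.} For $i$ in cell $j$, let
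$$ \xi_i=\Psi(Q_{X_i})+\psi(Q_{X_i},Y_i)-\Psi(\bar Q_j)-\psi(\bar Q_j,Y_i). $$
Both $\psi$ terms are conditionally centered. By Proposition~\ref{prop:pool}, the conditional mean of $\xi_i$ is therefore at most $Cr_j^\gamma$ in absolute value. By \eqref{eq:psi}, $|\xi_i|\le2\alpha(t)+3r_j/t$ for $0<t\le1$. The conditional second moment of $\sum_i\xi_i/\sqrt{n'}$ is thus at most
$$ Cn\Big(\sum_jw_jr_j^\gamma\Big)^2+8\alpha(t)^2+\frac{18}{t^2}\sum_jw_jr_j\le CnN^{-2\gamma/q}+8\alpha(t)^2+Ct^{-2}N^{-1/q}. $$
With $t=N^{-1/(4q)}$, this tends to zero since $a>q/(2\gamma)$. Adding $\sum_i\xi_i/n'$ to \eqref{eq:lin} gives $\eta$ plus the mean of $\varphi_P$ over the $n'$ remaining observations. Replacing this mean by the mean over all $n$ observations costs $(1/n'-1/n)\sigma^2_\opt=o(1/n)$ in mean square, uniformly since $|\varphi_P|\le2$.

\medskip\noindent\emph{Diagonal argument.} For each $q<p$, $L$ and $k$, we have built estimators for which the upper limit of the supremum in the theorem is at most $C(q,L)/k$. Let $q_l\uparrow p$. For each $l$, choose such estimators and an integer $n(l)>n(l-1)$ so that the supremum over $\cM_{q_l}(l)$ is at most $1/l$ for all $n\ge n(l)$. Use the $l$-th estimator when $n(l)\le n<n(l+1)$. Every $\cM_q(L)$ with $q<p$ is contained in $\cM_{q_l}(l)$ for large $l$, which proves the theorem.

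The first two claims of the corollary follow, since an efficient estimator is $\sqrt n$-consistent. For the last one, suppose that \eqref{R} holds with $p>4$, and let $F(t)=\Psi((1-t)Q+tQ')$. Proposition~\ref{prop:pool} gives $|F(t+u)+F(t-u)-2F(t)|\le Cu^\gamma$ for some $\gamma>2$. A continuous function whose second symmetric derivative vanishes is affine, so $\Psi$ is affine. This last argument does not use \eqref{H2}. \hfill$\square$

\subsection*{Proof of Proposition \ref{prop:nested}}

(i) We may assume that $\beta<3$, that $\beta\ne2$ and that $n=4\nu$. We work conditionally on the inputs. Group the sorted observations into $\nu$ consecutive quadruples, each made of a left pair and a right pair. Consider a pair with outputs $Y,Y'$ and conditional means $\phi,\phi'$. Let $\mu\in[0,1]$ be a pilot value computed from the pairs of the opposite side. The estimator is the average over all pairs of
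$$ g(\mu)+g'(\mu)\,\frac{(Y-\mu)+(Y'-\mu)}2+\frac{g''(\mu)}2\,(Y-\mu)(Y'-\mu), $$
with the last term omitted if $\beta<2$. Given the opposite side, the terms of one side are independent and bounded. By Taylor's formula, their conditional means are
$$ \frac{g(\phi)+g(\phi')}2+O\big(|\phi-\mu|^\beta+|\phi'-\mu|^\beta+(\phi-\phi')^2\big). $$
The first terms average to $n^{-1}\sum_ig(\Phi(X_i))=\eta+O_P(n^{-1/2})$. The average of $(\phi-\phi')^2$ is $O(n^{-1/2})$, because $\Phi$ has finite $4$-variation. It remains to find pilots whose errors, raised to the power $\beta$, average to $O_P(n^{-1/2})$. We use Lepski's local method \cite{LMS}.

For each dyadic $l\le\nu$, consider the window of quadruples at distance less than $l$ from the current one. Let $o_l$ be the oscillation of the conditional means in this window, let $M_l$ be the mean of its outputs of the opposite side, and let $\lambda_l=\sqrt{(\log n)/l}$. By Hoeffding's inequality, with probability tending to one, every $M_l$ is within $\lambda_l$ of its expectation, simultaneously for all pairs. Choose $\mu$ in $[0,1]\cap\bigcap_{l\le\widehat l}\,[M_l-2\lambda_l,M_l+2\lambda_l]$, with $\widehat l$ as large as possible.

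Let $l^*$ be the largest $l$ with $o_l\le\lambda_l$. On the event above, all the intervals with $l\le l^*$ contain $\phi$ and $\phi'$, so both errors are at most $4\lambda_{l^*}$. If $l^*=l\le\nu/2$, then $o_{2l}>\lambda_{2l}$. The windows of index $2l$ split into $4l$ families of disjoint windows, so this happens for at most $Cl\lambda_{2l}^{-p}\le Cl^{1+p/2}$ quadruples. With $l_0=n^{2/(2+p)}$, the average of $\lambda_{l^*}^\beta$ is therefore at most
$$ \lambda_{l_0}^\beta+\frac Cn\sum_{\text{dyadic }l\le l_0}l^{1+p/2}\lambda_l^\beta\le C(\log n)^{\beta/2}\,n^{-\beta/(2+p)}=o(n^{-1/2}), $$
where we used $1+p/2<\beta<2+p$.

\medskip
(ii) The bound $p\le4$ was proved with Corollary~\ref{cor}. Fix $\varepsilon\in(0,1)$, an integer $l$ with $(l-1)\varepsilon>p/2$, and a compact subinterval of $(0,1)$. For small $u$, let $\Theta=[t_0,t_0+lu]$ lie in this subinterval, and put
$$ K=\lfloor(r_0/(lu))^p\rfloor,\qquad m=\lceil u^{-2+2\varepsilon}\rceil . $$
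Any sequence of $K$ Bernoulli laws with means in $\Theta$ satisfies the conditions of Lemma~\ref{lem:group}, which we apply with weights $1/K$. Lemma~\ref{lem:debias} then gives a function $h$ of $m$ Bernoulli variables such that $f(t)=\E_t(h)$ satisfies
$$ |f(t)-g(t)|\le C/\sqrt{Km}\quad\text{and}\quad\var_t(h)\le C/m,\qquad t\in\Theta . $$
The likelihood ratio of $t+v$ to $t$ is $\prod_i\big(1+v(Y_i-t)/(t-t^2)\big)$. Its coefficient of $v^l$ is centered, with variance $\binom ml(t-t^2)^{-l}$. Hence $|f^{(l)}|\le Cm^{(l-1)/2}$ on $\Theta$, and the $l$-th difference of $g$ with step $u$ satisfies
$$ |\Delta_u^lg(t_0)|\le\frac C{\sqrt{Km}}+Cu^lm^{(l-1)/2}\le Cu^{1+p/2-\varepsilon}. $$
A continuous function whose $l$-th differences are uniformly $O(u^s)$, with $s<l$, is $C^\beta$ for all $\beta<s$ \cite[Chapter 2]{DL}. Since $\varepsilon$ is arbitrary, the claim follows. \hfill$\square$

\subsection*{Proof of Theorem \ref{th:sharp}}

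Here $\varphi_P(x,y)=\Phi^2(x)-\eta+2\Phi(x)(y-\Phi(x))$.

\medskip
(i) Write $Y_{(i)}=\Phi(X_{(i)})+\epsilon_i$, and $d_i=\Phi(X_{(i+\ell)})-\Phi(X_{(i)})$ for a fixed lag $\ell$. Given the inputs, the $\epsilon_i$ are independent, centered and bounded. Expanding the products gives
\begin{align*}
\sum_{i\le n-\ell}\big(Y_{(i)}Y_{(i+\ell)}-\eta\big)={}&\sum_{i\le n}\varphi_P(X_i,Y_i)+\sum_{i\le n-\ell}\epsilon_i\epsilon_{i+\ell}\\
&-\frac12\sum_{i\le n-\ell}d_i^2+\sum_{i\le n-\ell}d_i(\epsilon_i-\epsilon_{i+\ell})+O(\ell).
\end{align*}
The last sum has conditional second moment at most $C\sum_id_i^2$. On $\cM_4(L)$, the Cauchy--Schwarz inequality gives $\sum_id_i^2\le L^2\sqrt{\ell n}$, which proves $\sqrt n$-consistency.

If $\Phi\in\cB$, then for each $\delta>0$ we have $(\Phi(x)-\Phi(x'))^2\le\delta|x-x'|^{1/2}+C_\delta|x-x'|$. Thus $\sum_id_i^2\le\delta\sqrt{\ell n}+C_\delta\ell$, and the second line of the expansion is $o(\sqrt n)$ in $L^2$. The sum of the $\varphi_P(X_i,Y_i)$ and the sums $\sum_i\epsilon_i\epsilon_{i+\ell}$, for $\ell\le k$, are mutually orthogonal. By continuity of $V$, each of the latter has second moment $n\,\E(V^2(X))+o(n)$. Averaging over $\ell$ gives the stated limit.

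\medskip
(ii) Let $T_n$ be the estimator. For integers $M\ge4$, let
$$ A_M=\Big\{\Phi\in\cB:\ \mathbb P_\Phi\big(\sqrt n\,|T_n-\eta(\Phi)|>M\big)\le\tfrac12\ \text{ for all }n\ge M\Big\}. $$
The probability is lower semicontinuous in $\Phi$, so $A_M$ is closed in $\cB$. Every point of $\sqrt n$-consistency belongs to some $A_M$. By Baire's theorem, it is enough to show that $A_M$ has empty interior.

Suppose that $A_M$ contains a ball. We may center it at a Lipschitz function $\Phi_0$. We use the classical perturbation by bumps with random signs \cite{BR88,BM}. Let $u(x)=\sqrt2\sin(2\pi x)\mathbf 1_{[0,1]}(x)$, $a^2=3M/\sqrt n$ and $J=\lceil cn\rceil$. For $s\in\{-1,1\}^J$, set
$$ \Phi_s(x)=\Phi_0(x)+a\sum_{j=1}^Js_j\,u(Jx-j+1). $$
The H\"older norm of $\Phi_s-\Phi_0$ is at most $CaJ^{1/4}$. If $c>0$ is small enough, all the $\Phi_s$ therefore lie in the ball for large $n$. Since $\int u=0$ and $\Phi_0$ is Lipschitz, $\int\Phi_0(\Phi_s-\Phi_0)=O(a/J)=o(n^{-1/2})$. It follows that
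$$ \sqrt n\,\big(\eta(\Phi_s)-\eta(\Phi_0)\big)=3M+o(1). $$
Let $\varphi_0$ be the influence function at $\Phi_0$ and $G_n=n^{-1/2}\sum_i\varphi_0(X_i,Y_i)$. By the same estimate, $G_n$ has mean $o(1)$ under $\Phi_s$, and its variance is at most $4$. These bounds are uniform in $s$.

Let $\Lambda$ be the likelihood ratio, relative to $\Phi_0$, of the uniform mixture over $s$ of the laws of the sample. Put $c_j=a^2\int u^2(Jx-j+1)/(\Phi_0(1-\Phi_0))\,dx\le6a^2/J$. For independent uniform $s$ and $s'$,
$$ \E_{\Phi_0}(\Lambda^2)=\E\Big(1+\sum_js_js_j'c_j\Big)^n\le\prod_j\cosh(nc_j)\le\exp\big(162M^2/c\big). $$
This bound does not depend on $n$. Hence the expansion $\sqrt n\,(T_n-\eta(\Phi_0))=G_n+o_P(1)$, which holds under $\Phi_0$ by efficiency, also holds under the mixture. For a uniformly random $s$, we obtain
$$ \sqrt n\,\big(T_n-\eta(\Phi_s)\big)=G_n-3M+o_P(1). $$
By Chebyshev's inequality, $|G_n|\le M$ with probability at least $3/4-o(1)$. For large $n$, the left-hand side is therefore below $-M$ with probability greater than $1/2$. Some $\Phi_s$ then lies outside $A_M$, a contradiction. \hfill$\square$

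\begin{thebibliography}{99}\small

\bibitem{BR88} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 1988.

\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.}, 23, 1995.

\bibitem{BHP} E.~Borgonovo, G.~B. Hazen and E.~Plischke. A common rationale for global sensitivity measures and their estimation. \emph{Risk Analysis}, 36, 2016.

\bibitem{Chatterjee} S.~Chatterjee. A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.}, 116, 2021.

\bibitem{DG} S.~Da Veiga and F.~Gamboa. Efficient estimation of sensitivity indices. \emph{J. Nonparametr. Stat.}, 25, 2013.

\bibitem{DGKLP} S.~Da Veiga, F.~Gamboa, T.~Klein, A.~Lagnoux and C.~Prieur. Sensitivity analysis from a single input/output sample. arXiv:2303.17832.

\bibitem{DH} H.~Dette and F.~Han. Efficient estimation of measures of functional dependence. arXiv:2610.25421, 2026.

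\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{DLLO} L.~Devroye, M.~Lerasle, G.~Lugosi and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44, 2016.

\bibitem{DS} K.~Doksum and A.~Samarov. Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. \emph{Ann. Statist.}, 23, 1995.

\bibitem{EL} S.~Efromovich and M.~Low. On optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.}, 24, 1996.

\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 39, 1953.

\bibitem{FH} J.~H. Friedman and P.~Hall. On bagging and nonlinear estimation. \emph{J. Statist. Plann. Inference}, 137, 2007.

\bibitem{GGKL} F.~Gamboa, P.~Gremaud, T.~Klein and A.~Lagnoux. Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics. \emph{Bernoulli}, 28, 2022.

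\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19, 1948.

\bibitem{INK} I.~A. Ibragimov, A.~S. Nemirovskii and R.~Z. Khas'minskii. Some problems on nonparametric estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 31, 1987.

\bibitem{Klaassen} C.~A.~J. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.}, 15, 1987.

\bibitem{KR} T.~Klein and P.~Rochet. Efficiency of the averaged rank-based estimator for first order Sobol index inference. \emph{Statist. Probab. Lett.}, 207:110015, 2024. arXiv:2306.05842.

\bibitem{Laurent} B.~Laurent. Efficient estimation of integral functionals of a density. \emph{Ann. Statist.}, 24, 1996.

\bibitem{LMS} O.~V. Lepski, E.~Mammen and V.~G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. \emph{Ann. Statist.}, 25, 1997.

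\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.

\bibitem{BRACE} M.~H. Ngou, Y.~Li, Z.~Lin and Z.~Cai. BRACE: blockwise rank aggregation for correlation estimation. arXiv:2609.28269, 2026.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem{RB90} Y.~Ritov and P.~J. Bickel. Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.}, 18, 1990.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem{ZBHK} Z.~Zeng, S.~Balakrishnan, Y.~Han and E.~H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

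\end{thebibliography}

\end{document}
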